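# Learning a Manifold of Densities from Samples: Minimax Rates and the Resolution Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $m$ points from each of $n$ densities, drawn roughly uniformly from an unknown closed $C^k$ manifold of densities. For Sobolev densities on a torus that are bounded above and below, we determine the minimax Hausdorff risk of estimating the manifold, up to constant factors, for all $n$ and $m$. The result covers the $L_2$, Hellinger, Kullback–Leibler and Sobolev kernel dissimilarities and, under a mild extra smoothness condition, the Wasserstein metric. One sample locates its density only to within $m^{-1/2}$. Yet the risk falls to order $m^{-k}$ when $n$ is exponentially large in $m$, and no larger $n$ improves on this. Under a fourth moment condition, Isomap applied to the estimated manifold recovers the Fisher geometry at the same rate, and this is optimal once $n$ exceeds an explicit power of $m$.

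## 1 Introduction

In many applications of *functional data analysis (FDA)* each unit, such as a document or a patient's cell population, is a probability distribution seen only through a sample. *Manifold learning* starts from the premise that these distributions belong to a low-dimensional statistical model that the analyst does not know. We ask how well that model and its geometry can be learned from $n$ samples of size $m$.

### 1.1 Manifold learning from samples

*Isomap* [23] was applied to sampled densities by Carter et al. [8] and to curves by Chen and Müller [9]. Related work in Wasserstein space includes [10, 16]. Arias-Castro and Qiao [4] developed a framework for general ambient metrics. In their *sample setting*, they prove that Isomap's graph distances are consistent, provided that all pairwise dissimilarities are estimated with vanishing relative error. This leaves open how large the samples need to be. They also point out that principal component analysis can be consistent with bounded sample sizes [15]. For linear summaries such as the mean, the transition from sparse to dense sampling is well understood [7]. We find the corresponding transitions for the manifold.

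**Contribution 1.** *For closed $C^k$ manifolds of regular densities, we determine the minimax Hausdorff risk for all $n$ and $m$, including logarithmic factors, over a scale of ambient metrics (Theorem 2.1). Uniformly consistent estimation is possible exactly when $n\to\infty$ and $m\to\infty$, at any relative speed.*

For instance, for a closed $C^2$ curve of univariate densities of Sobolev smoothness two, the risk in the $L_2$ or Hellinger metric is of order
$$
\Big(\frac{\log n}{n}\Big)^2+\frac1{(nm)^{1/3}}+\frac1{m\log(e+n/m^2)}+\frac1{m^2}.
$$

### 1.2 Noisy manifolds and mixtures

A $p$-dimensional $C^k$ submanifold of Euclidean space can be estimated from noiseless points at the rate $(\log n/n)^{k/p}$ [2, 18]. With known Gaussian noise of fixed variance the rate becomes logarithmic [14]. With small Gaussian noise, an error of the order of the variance is attainable [13]. These results do not apply here, because our noise is infinite-dimensional and its law depends on the unknown point.

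Our data also form a mixture with grouped observations. The scales $1/m$ and $(m\log n)^{-1/2}$ are known from binomial mixtures [19, 24, 26]. Bourarach, Heck and Patilea [5] recently obtained sharp rates with analogous regimes for the barycenter and quantile covariance of univariate distributions. These works estimate a one-dimensional mixing law or a population average, whereas our target is the curved support of a singular law on a function space.

Our estimator uses an idea of Delaigle, Fan and Carroll [11], which is to replace each entry of the local polynomial normal equations by an unbiased estimate. Their construction requires the noise distribution. We use the generating functional of a Poisson process instead.

**Contribution 2.** *We construct an explicit estimator that removes the sampling noise without estimating its law, down to bandwidths of order $1/m$, and attains the minimax rate when the regularity parameters are known (Theorem 2.2).*

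### 1.3 Intrinsic distances

An estimate of a Euclidean submanifold yields estimates of its intrinsic distances of comparable accuracy [1, 3]. We carry this principle over to the *Fisher metric* and prove a converse.

**Contribution 3.** *Under a fourth moment condition, Isomap on the estimated manifold recovers the Fisher geometry at the Hausdorff rate. This is optimal when $n$ exceeds a power of $m$. Fisher distances between the sampled densities are estimated at the parametric rate $m^{-1/2}$ once $n$ exceeds a smaller power of $m$ (Theorem 2.3 and Section 3.2).*

### 1.4 Content

Section 2 gives the setting, the estimator and the theorems. Section 3 specializes them to particular metrics. Section 4 discusses what remains open, and Section 5 contains the proofs.

## 2 General results

### 2.1 Setting

Let $e_1=1,e_2,\dots$ be the real trigonometric basis of $L_2(\mathbb T^d)$, ordered by frequency. Define the Sobolev norms
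$$\|f\|_{(a)}^2=\sum_j j^{2a/d}\Big(\int fe_j\Big)^2.$$
Fix $\gamma\ge0$. The *ambient norm* is $\|\cdot\|=\|\cdot\|_{(-\gamma)}$, and $\mathcal H$ is the corresponding Hilbert space. Balls, distances to sets and the Hausdorff distance $d_{\rm H}$ refer to this norm. Euclidean norms are written $|\cdot|$. For $s>0$ and $L>1$, let
$$
\mathbb Q=\Big\{f:\ \int f=1,\quad 1/L\le f\le L,\quad \|f\|_{(s)}\le L\Big\},
$$
a compact convex subset of $\mathcal H$.

Fix integers $p\ge1$ and $k\ge2$. Let $M\subset\mathbb Q$ be compact and connected, and let $\mu$ be a probability measure with support $S\subset M$. We make two assumptions, modeled on those of [2].

* **(A1)** For each $q\in M$ there are a $p$-dimensional subspace $T_q\subset\mathcal H$ and a $C^k$ map $\Psi_q:\{v\in T_q:\|v\|<1/L\}\to M$ such that $\Psi_q(0)=q$, $D\Psi_q(0)v=v$ and $\Psi_q(v)-q-v\perp T_q$. Its derivatives of orders $1,\dots,k$ are bounded by $L$, and its image contains $M\cap B(q,1/L)$.
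* **(A2)** For $q\in S$ and $t\le1/L$, we have $t^p/L\le\mu(B(q,t))\le Lt^p$.

Let $\mathcal P^+$ be the class of such pairs $(M,\mu)$, and $\mathcal P$ the subclass where $S=M$. No smoothness is required of $\mu$.

The densities $q_1,\dots,q_n$ are iid from $\mu$ and are not observed. Given these, we observe independent $X_{ij}\sim q_i$, for $i\le n$ and $j\le m$. Throughout, $c$ and $C$ denote positive constants that depend only on $(d,p,k,s,\gamma,L)$ and may change from line to line.

### 2.2 Estimation problem

The minimax risk, over possibly randomized estimators, is
$$
\mathcal R_{n,m}=\inf_{\hat M}\ \sup_{(M,\mu)\in\mathcal P}\mathbb E\,d_{\rm H}(\hat M,M).
$$
The ambient metric enters through the following quantities:
$$
\begin{array}{llll}
\text{if }\gamma<d/2:& V(h)=h^{-k\nu},& \rho_N=N^{-1/(2+p/k+\nu)},& \nu=\dfrac{d-2\gamma}{s+\gamma};\\[2mm]
\text{if }\gamma\ge d/2:& V(h)=\log(e/h),& \rho_N=(\log N/N)^{1/(2+p/k)}.&
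\end{array}
$$
Set $n_*=m^{k-1+p/2}\,V(m^{-1/2})$ and
$$
r_{n,m}=\Big(\frac{\log n}{n}\Big)^{k/p}+\rho_{nm}+\big[m\log(e+n/n_*)\big]^{-k/2}+m^{-k}.\tag{2.1}
$$

**Theorem 2.1.** *Suppose that $\gamma\ge d/2$ or $\gamma<(k-1)s$, and that $L$ is large enough in terms of $(d,p,k,s,\gamma)$. Then, for all $n\ge2$ and $m\ge1$,*
$$c\,r_{n,m}\le\mathcal R_{n,m}\le C\,r_{n,m}.$$
*Without the condition on $\gamma$, the upper bound still holds, and the lower bound holds with $\log n$ in place of $\log(e+n/n_*)$.*

When $n\le n_*$, the first two terms of (2.1) dominate. The first comes from the gaps between the $q_i$. The second is a regression rate for the pooled $nm$ observations. At $n=n_*$ the optimal bandwidth reaches $m^{-1/2}$, the accuracy with which a sample can be placed on the manifold. For $n\ge n_*$,
$$r_{n,m}\asymp\big[m\min\{m,\ \log(e+n/n_*)\}\big]^{-k/2}.$$
Further units then help only logarithmically, until the bandwidth reaches the *resolution limit* $1/m$.

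### 2.3 The estimator

Let $\phi=(e_1,\dots,e_D)$, where $D$ is the constant of Lemma 5.1, and let $y(q)=\int\phi\,q\in\mathbb R^D$. We locally regress $q$ on $p$ of the coordinates of $y(q)$.

Take a strictly positive Schwartz function $K$ on $\mathbb R^D$ with spectrum in the unit ball. The square of a band-limited Schwartz function, convolved with a Gaussian, gives an example. For a multi-index $\alpha$, write
$$K_\alpha(u)=u^\alpha K(u)=\int\hat K_\alpha(t)e^{\mathrm it\cdot u}\,dt.$$
Let $m_1=\lfloor m/2\rfloor$ and $\lambda=m_1/4$, and draw independent Poisson($\lambda$) variables $N_1,\dots,N_n$. Given a bandwidth $h$, proceed as follows.

1. For each $z\in h\mathbb Z^D\cap[-3,3]^D$ and $|\alpha|\le2k$, compute the real weights
$$
\psi_{\alpha i}=\mathbb I\{N_i\le m_1\}\int\hat K_\alpha(t)\,e^{-\mathrm it\cdot z/h}\prod_{j\le N_i}\Big(1+\frac{\mathrm it\cdot\phi(X_{ij})}{\lambda h}\Big)dt.\tag{2.2}
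$$
2. Let $J=\lceil h^{-kd/(s+\gamma)}\rceil$ and $E_J(x)=\sum_{l\le J}e_l(x)e_l\in\mathcal H$. Let $\tilde q_i$ be the average of $E_J(X_{ij})$ over $j>m_1$.
3. For each $z$ and each $I\subset\{1,\dots,D\}$ of size $p$, form
$$
\hat G_{\alpha\beta}=\frac1{nh^p}\sum_i\psi_{\alpha+\beta,i},\qquad \hat b_\alpha=\frac1{nh^p}\sum_i\psi_{\alpha i}\,\tilde q_i,
$$
where $\alpha,\beta$ range over the multi-indices of degree less than $k$ supported on $I$.
4. Retain $(z,I)$ if $\lambda_{\min}(\hat G)\ge c_1$, with $c_1$ from Lemma 5.2. In that case put $\hat a=\hat G^{-1}\hat b$ and form the patch $\{\sum_\alpha\hat a_\alpha v^\alpha:v\in[-1,1]^I\}$.
5. Let $\hat M$ be the metric projection onto $\mathbb Q$ of the union of the patches.

We set $\hat M=\{1\}$ if no pair is retained or $m=1$.

**Theorem 2.2.** *For every $\gamma\ge0$, $n\ge2$ and $m\ge1$, there is a bandwidth with $h^k\asymp r_{n,m}$ such that, for every $(M,\mu)\in\mathcal P^+$, with probability at least $1-Cr_{n,m}$,*
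$$
\sup_{f\in\hat M}\operatorname{dist}(f,M)\le Cr_{n,m},\qquad \sup_{q\in S}\operatorname{dist}(q,\hat M)\le Cr_{n,m}.\tag{2.3}
$$

### 2.4 Isomap

Let $\delta(f,g)=\|\iota(f)-\iota(g)\|$, in one of two cases.

* *Hilbert case.* Here $\iota(f)=f$ and $\gamma$ is arbitrary.
* *Fisher case.* Here $\iota(f)=2\sqrt f$ and $\gamma=0$. We restrict $\mathcal P$ and $\mathcal P^+$ by the assumption **(A3)** that $\|q-q'\|_{L_4}\le L\|q-q'\|_{L_2}$ for all $q,q'\in M$.

Let $\delta_M$ be the intrinsic metric that $\delta$ induces on $M$. In the second case this is the Fisher–Rao distance. Call $S$ *convex* if any two of its points are joined by a shortest path of $M$ that lies in $S$. This is automatic when $S=M$.

Join $f,g\in\hat M$ by an edge of length $\delta(f,g)$ whenever $\delta(f,g)\le\tau$, and let $\hat d_\tau$ be the shortest-path distance. To place the $i$th unit on $\hat M$, let $\hat q_i$ minimize $|y(f)-m^{-1}\sum_j\phi(X_{ij})|$ over $f\in\hat M$.

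**Theorem 2.3.** *Let $n\ge2$ and $m\ge1$.*

*(a) In either case, let $(M,\mu)\in\mathcal P$ and $\tau^2=r_{n,m}$. With probability at least $1-Cr_{n,m}$, the Gromov–Hausdorff distance between $(\hat M,\hat d_\tau)$ and $(M,\delta_M)$ is at most $Cr_{n,m}$.*

*(b) In either case, let $(M,\mu)\in\mathcal P^+$ with $S$ convex, and $\tau^2=m^{-1/2}+r_{n,m}$. For all $i,j$,*
$$\mathbb E\min\big\{1,\ |\hat d_\tau(\hat q_i,\hat q_j)-\delta_M(q_i,q_j)|\big\}\le C\,(m^{-1/2}+r_{n,m}).$$

*(c) In the Fisher case, let $L$ be large enough. For every estimator of $(M,\delta_M)$ there is a member of $\mathcal P$ under which, with probability at least $1/4$, its Gromov–Hausdorff error is at least*
$$c\,\big[m\min\{m,\log n\}\big]^{-k/2}.$$

Parts (a) and (c) match when $n\ge n_*^{1+\eta}$, for any fixed $\eta>0$.

*Remark 2.4.* For every $m$, the proof of (c) gives two smooth models that generate identically distributed data and have different Fisher diameters. The consistency of principal component analysis with bounded samples therefore has no counterpart over $\mathcal P$.

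## 3 Examples

A basic example is the location model $\{f(\cdot-\theta):\theta\in\mathbb T^d\}$, where $f$ is smooth and positive and has no nonzero period in $\mathbb T^d$. With $\theta$ uniform, (A1)–(A3) hold for large $L$. With $\theta$ uniform on a small cube, $S$ is convex and isometric to a convex Euclidean domain. This is the situation for which Isomap was designed, and Theorem 2.3(b) applies to it.

The choice of metric affects (2.1) only through $\rho_{nm}$ and $n_*$.

### 3.1 Hilbert metrics: $L_2$ and kernel metrics

The $L_2$ metric corresponds to $\gamma=0$, for which the condition of Theorem 2.1 always holds. Then
$$\rho_{nm}=(nm)^{-1/(2+p/k+d/s)},\qquad n_*=m^{k-1+p/2+kd/(2s)}.\tag{3.1}$$
For $\gamma>d/2$, the ambient metric is the reproducing kernel metric with kernel $\sum_jj^{-2\gamma/d}e_j(x)e_j(x')$. Then
$$\rho_{nm}=\Big(\frac{\log(nm)}{nm}\Big)^{k/(2k+p)},\qquad n_*\asymp m^{k-1+p/2}\log(em),\tag{3.2}$$
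and the dimension of the sample space disappears from the exponents.

### 3.2 Divergences: Hellinger and Kullback–Leibler

On $\mathbb Q$, the Hellinger distance and the square root of the symmetrized Kullback–Leibler divergence are both equivalent to the $L_2$ distance. For estimators contained in $\mathbb Q$, their minimax rate is therefore given by (2.1) and (3.1).

By Theorem 2.3(b), under (A3), Fisher distances between the units are estimated at the rate $m^{-1/2}$ as soon as
$$n\ge m^{(p/k+d/s)/2}.$$
This is the rate available when the model is known. By comparison, estimating a density in $\mathbb Q$ from its own sample costs $m^{-s/(2s+d)}$.

### 3.3 Wasserstein metric

For densities on the torus that are bounded above and below, $W_2(f,g)\asymp\|f-g\|_{(-1)}$ [20]. We therefore take $\gamma=1$, with (A1) and (A2) understood in that norm. For $d\le2$, the rate is given by (2.1) and (3.2). For $d\ge3$ and $(k-1)s>1$, it is (2.1) with $\nu=(d-2)/(s+1)$.

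## 4 Discussion

### 4.1 Boundaries and intrinsic distances

Theorem 2.1 concerns closed manifolds. When $S$ has a boundary, (2.3) controls the error transverse to $M$ but does not locate the boundary. We have not determined the optimal Gromov–Hausdorff rate below the range $n\ge n_*^{1+\eta}$. There, errors may average out along geodesics. Theorem 2.3 also does not treat the intrinsic Wasserstein metric.

### 4.2 Adaptation and computation

The estimator uses the parameters of the class, and its grid has order $h^{-D}$ points, where the constant $D$ may be large. An adaptive and practical version would be valuable. Unequal sample sizes can be handled by taking $m$ to be the smallest, although this is wasteful when they vary widely.

## 5 Technical details

Write $\Pi_J$ for the projection onto $e_1,\dots,e_J$. For $q\in\mathbb Q$,
$$\|q-\Pi_Jq\|\le LJ^{-(s+\gamma)/d}.\tag{5.1}$$
By (A1) and Taylor's formula,
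$$\operatorname{dist}(q'-q,T_q)\le L\|q'-q\|^2\qquad\text{for all }q,q'\in M,\tag{5.2}$$
the case $\|q'-q\|\ge1/L$ being trivial.

We use two inequalities for independent random vectors $Y_1,\dots,Y_N$ in a Hilbert space. Each conclusion holds with probability at least $1-2e^{-t}$.

* *Bernstein* [21]. If $\mathbb E\|Y_i\|^r\le r!\,v\,a^r$ for all $i$ and all integers $r\ge2$, then $\|\sum(Y_i-\mathbb EY_i)\|\le Ca(\sqrt{Nvt}+t)$.
* *Talagrand* [6]. If $\mathbb EY_i=0$, $\|Y_i\|\le a$, and $\sum\mathbb E\langle Y_i,g\rangle^2\le w$ for all unit $g$, then $\|\sum Y_i\|\le C\{(\sum\mathbb E\|Y_i\|^2)^{1/2}+\sqrt{wt}+at\}$.

### 5.1 Proof of Theorem 2.2

We first show that a fixed number of Fourier coefficients embeds every manifold in the class.

**Lemma 5.1.** *There is a constant $D$ such that $|y(v)|\ge\|v\|/2$ whenever $v\in T_q$ or $v=q'-q$, with $q,q'\in M$.*

*Proof.* Let $R=\mathrm{Id}-\Pi_D$ and $\eta=LD^{-(s+\gamma)/d}$, with $D$ large. For a unit vector $v\in T_q$, apply (5.1) to $q$ and $\Psi_q(tv)$ to get $t\|Rv\|\le2\eta+Lt^2/2$. Taking $t=\sqrt\eta$ gives $\|Rv\|\le C\sqrt\eta$.

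By (5.2), it follows that $\|R(q'-q)\|\le C\sqrt\eta\,\|q'-q\|$ when $\|q'-q\|\le\sqrt\eta$. The same bound holds for the other pairs, because $\|R(q'-q)\|\le2\eta$. Choose $D$ so that $C\sqrt\eta\le1/2$, and note that $|y(v)|\ge\|\Pi_Dv\|$. ∎

For a grid point $z$, put $u=u(q)=(y(q)-z)/h$. Note that $h|u|\le C$. Lemma 5.1 and (A2) give $\mu\{|u|\le t\}\le C(th)^p$ for all $t>0$. Summing over dyadic shells,
$$\int(1+|u|)^{-p-1}d\mu\le Ch^p.\tag{5.3}$$
For a pair $(z,I)$, define the population matrix $G_{\alpha\beta}=h^{-p}\int K_{\alpha+\beta}(u)\,d\mu$. The next lemma shows that its least eigenvalue detects the usable charts.

**Lemma 5.2.** *There is a constant $c_1>0$ such that the following hold for $h\le c$.*

*(i) For each $q\in S$ there is a pair $(z,I)$ with $u(q)\in[-1,1]^D$ and $\lambda_{\min}(G)\ge2c_1$.*

*(ii) If $\lambda_{\min}(G)\ge c_1/2$, there is a polynomial $P(v)=\sum_\beta a_\beta v^\beta$ on $\mathbb R^I$, of degree less than $k$ and with $\|a_\beta\|\le Ch^{|\beta|}$, such that*
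$$\|q-P(u_I)\|\le Ch^k(1+|u|)^k\quad(q\in M),\qquad \operatorname{dist}(P(v),M)\le Ch^k\quad(v\in[-1,1]^I).$$

*Proof.* (i) Take $z$ nearest to $y(q)$. By Lemma 5.1 and the Cauchy–Binet formula, there is $I$ such that $y_I|_{T_q}$ has least singular value at least $c$. By (A1), $y_I$ is then bi-Lipschitz on $M\cap B(q,c)$.

Consider the image of $h^{-p}\mu|_{B(q,h)}$ under $u_I$. It has mass at least $1/L$ and is supported in a fixed ball. It gives mass at most $Ct^p$ to every ball of radius $t$, so its Lebesgue density is bounded by $C$. Now let $R$ be a real polynomial of degree less than $k$ with unit coefficient vector. By compactness, the Lebesgue measure of $\{|R|\le t\}$ in the fixed ball tends to zero with $t$, uniformly in $R$. Hence $h^{-p}\int_{B(q,h)}R(u_I)^2d\mu\ge c$. Since $K$ is positive, and $K(u)\ge c$ on $B(q,h)$, the claim follows. This defines $c_1$.

(ii) If $|u|\ge t$ throughout $S$, then $G_{00}\le C/t$ by (5.3) and the decay of $K$. So some $q_0\in S$ has $|u(q_0)|\le C$. Lemma 5.1 then gives $\|q-q_0\|\le Ch(1+|u|)$ on $M$.

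Let $A=y_I|_{T_{q_0}}$, and let $w\in\mathbb R^I$ be a unit vector. By (5.2),
$$|w\cdot(u_I(q)-u_I(q_0))|\le C(\|A^*w\|+h)(1+|u|)^2.$$
The expression inside the absolute value is a polynomial of degree one in $u_I$, with coefficient norm at least one. Square it and integrate against $h^{-p}K(u)\,d\mu$ to get $c_1/2\le C(\|A^*w\|+h)^2$. For small $h$, the least singular value of $A$ is therefore at least $c$.

By the inverse function theorem, $\Gamma=\Psi_{q_0}\circ(y_I\circ\Psi_{q_0})^{-1}$ is defined on a ball of radius $c$ about $y_I(q_0)$. It has bounded $C^k$ norm, takes values in $M$, and satisfies $\Gamma(y_I(q))=q$ for $q\in M$ within a constant distance of $q_0$. Let $P$ be the Taylor polynomial of degree $k-1$ of $v\mapsto\Gamma(z_I+hv)$ at zero.

Taylor's formula gives all the assertions, except for those $q$ at distance more than $c$ from $q_0$. For these, $h(1+|u|)\ge c$ and $\|q-P(u_I)\|\le C$, which suffices. ∎

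We turn to the weights. Let $\sigma=1/(h\sqrt m)$, the ratio of the sampling noise to the bandwidth. The symbol $\Lambda$ stands for a quantity of the form $Ce^{C\sigma^2}$. Put $u_i=u(q_i)$ and $\xi_{\alpha i}=\psi_{\alpha i}-K_\alpha(u_i)$.

**Lemma 5.3.** *If $C/m\le h\le1$, then for $|\alpha|\le2k$ and all integers $r\ge1$,*
$$
|\mathbb E[\xi_{\alpha i}\mid q_i]|\le Ce^{-cm},\qquad|\psi_{\alpha i}|\le\Lambda,\qquad\mathbb E\big[(1+|u_i|)^r|\xi_{\alpha i}|^r\big]\le r!\,h^p(\sigma\Lambda)^r.
$$

*Proof.* Drop the index $i$, and extend the sample to an infinite sequence. Let $\psi^\circ$ be (2.2) without the indicator, and set $w_j=\mathrm it\cdot\phi(X_j)/(\lambda h)$. For complex $t$ with $|t|\le2$, we have $|w_j|\le C/(mh)\le1$.

*Bias.* Because $N$ is Poisson,
$$\mathbb E\Big[\prod_{j\le N}(1+w_j)\,\Big|\,q\Big]=\exp\big(\lambda\,\mathbb E[w_1\mid q]\big)=e^{\mathrm it\cdot y(q)/h}.$$
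Thus $\mathbb E[\psi^\circ\mid q]=K_\alpha(u)$ exactly, whatever $q$ is. For real $t$ the $w_j$ are imaginary, so $|\psi^\circ|\le C2^{N/2}$. The first bound follows from
$$\mathbb E\big[2^{N/2}\,\mathbb I\{N>m_1\}\big]\le2^{-m_1/2}\,\mathbb E2^N=2^{-m_1/2}e^{m_1/4}.$$

*Localization.* Define
$$Y=\lambda^{-1}\sum_{j\le N}\phi(X_j),\qquad U=(Y-z)/h,\qquad Z=1+\sqrt m\,|Y-y(q)|.$$
Then $|U-u|\le\sigma Z$. The compound Poisson moment generating function gives $\mathbb E[e^Z\mid q]\le C$. We can write
$$\psi^\circ=\int\hat K_\alpha(t)e^{\mathrm it\cdot U}W(t)\,dt,\qquad W(t)=\prod_{j\le N}(1+w_j)e^{-w_j}.$$
For $|w|\le1$, we have $|(1+w)e^{-w}-1|\le|w|^2$. Hence, on $\{N\le m_1\}$, $|W(t)-1|\le e^{C\sigma^2}-1$ for complex $|t|\le2$. By Cauchy's estimates, the derivatives of $W-1$ of order at most $p+2$ obey the same bound on the real unit ball, up to a constant. Write $\omega(u)=(1+|u|)^{-1}$. Integration by parts gives, on this event,
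$$|\psi_\alpha-K_\alpha(U)|\le C(e^{C\sigma^2}-1)\,\omega(U)^{p+2}.$$
This proves $|\psi_\alpha|\le\Lambda$. Next compare $K_\alpha(U)$ with $K_\alpha(u)$, using the mean value theorem when $|U-u|\le1$ and the decay of $K_\alpha$ otherwise. We obtain
$$|\xi_\alpha|\le\Lambda\min\{1,\sigma Z\}\big(\omega(u)^{p+2}+\omega(U)^{p+2}\big).\tag{5.4}$$
This also holds on $\{N>m_1\}$. There $\xi_\alpha=-K_\alpha(u)$, and $\sigma Z\ge1$ because the first coordinate of $Y-y(q)$ is $N/\lambda-1>3$.

*Moments.* The ratio of $\omega(u)$ to $\omega(U)$, in either order, is at most $1+\sigma Z$. Also, $\min\{1,\sigma Z\}(1+\sigma Z)\le2\sigma Z$. So (5.4) gives
$$(1+|u|)|\xi_\alpha|\le\sigma\Lambda Z\big(\omega(u)^{p+1}+\omega(U)^{p+1}\big).$$
As $\omega\le1$, the $r$th power of the right side is at most $(2\sigma\Lambda Z)^r(1+\sigma Z)^{p+1}\omega(u)^{p+1}$. To conclude, use $\mathbb E[Z^{r+p+1}\mid q]\le C^rr!$ and (5.3), and absorb $(1+\sigma)^{p+1}$ into $\Lambda$. ∎

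**The error at a given bandwidth.** Define
$$\Phi(h)=nm\,h^{2k+p}/V(h).$$
Suppose that, for a large constant $C_0$,
$$
C_0/m\le h\le1/C_0,\qquad nh^p\ge C_0e^{C_0\sigma^2}\log(e/h),\qquad\Phi(h)\ge e^{C_0\sigma^2}.\tag{5.5}
$$
We show that both errors in (2.3) are at most $Ch^k$ with probability at least $1-Ch^k$.

Put $\bar n=nh^p$ and $t=(D+k)\log(e/h)$. There are at most $Ch^{-D}$ choices of $(z,I,\alpha,\beta)$. By a union bound, we may assume that all the concentration inequalities below hold at level $t$.

Bernstein's inequality, (5.3) and Lemma 5.3 give
$$\|\hat G-G\|\le\Lambda\sqrt{t/\bar n}+Ch^{-p}e^{-cm}\le c_1/2$$
when $C_0$ is large. Thus every pair given by Lemma 5.2(i) is retained, and every retained pair satisfies the hypothesis of Lemma 5.2(ii).

Fix a pair satisfying that hypothesis, with its nonrandom polynomial $P$. Then $\hat b_\alpha-(\hat Ga)_\alpha=\bar n^{-1}\sum_i(\mathrm I_i+\mathrm{II}_i+\mathrm{III}_i)$, where
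$$
\begin{aligned}
\mathrm I_i&=K_\alpha(u_i)\big(\Pi_Jq_i-P(u_{i,I})\big),\\
\mathrm{II}_i&=\xi_{\alpha i}(\Pi_Jq_i-a_0)-\sum_{\beta\ne0}\xi_{\alpha+\beta,i}\,a_\beta,\\
\mathrm{III}_i&=\psi_{\alpha i}(\tilde q_i-\Pi_Jq_i).
\end{aligned}
$$

By (5.1) and Lemma 5.2, $\|\mathrm I_i\|\le Ch^k(1+|u_i|)^{-p-1}$. By (5.3) and Bernstein's inequality, these terms contribute at most $Ch^k$.

Since $h|u_i|\le C$, Lemma 5.2 gives $\|\Pi_Jq_i-a_0\|\le Ch(1+|u_i|)$, and $\|a_\beta\|\le Ch$ for $\beta\ne0$. Lemma 5.3 then yields $\|\mathbb E\,\mathrm{II}_i\|\le Ce^{-cm}$ and $\mathbb E\|\mathrm{II}_i\|^r\le r!\,h^p(h\sigma\Lambda)^r$. As $h\sigma=m^{-1/2}$, these terms contribute at most
$$\Lambda\sqrt{t/(m\bar n)}+Ch^{-p}e^{-cm}.$$

For the third terms, we have $\psi_{\alpha i}^2\le\Lambda^2$ and $\mathbb E\psi_{\alpha i}^2\le\Lambda^2h^p$. Bernstein's inequality gives $\sum_i\psi_{\alpha i}^2\le C\Lambda^2\bar n$. Condition on the $q_i$ and the weights. Then $\sum_i\mathrm{III}_i$ is a sum of the independent centered vectors
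$$\psi_{\alpha i}\big(E_J(X_{ij})-\Pi_Jq_i\big)/(m-m_1),\qquad i\le n,\ j>m_1.$$
We have $\|E_J(x)\|^2\le2\sum_{l\le J}l^{-2\gamma/d}\le CV(h)$. Because $q_i\le L$, we also have $\mathbb E\langle E_J(X_{ij}),g\rangle^2\le L$ for unit $g\in\mathcal H$. By Talagrand's inequality, the contribution is at most
$$\Lambda\sqrt{\frac{V(h)+t}{m\bar n}}+\Lambda\,\frac{t\sqrt{V(h)}}{m\bar n}.$$

Now $t\le CV(h)$ and $V(h)/(m\bar n)=h^{2k}/\Phi(h)$. Moreover, (5.5) implies $m\bar n\ge h^{-2k}\ge ct^2$ and $m\ge1/h$. All three contributions are therefore at most $Ch^k$. Hence $\|\hat a_\beta-a_\beta\|\le Ch^k$ for every retained pair. Lemma 5.2 gives the two required bounds for the union of the patches. Projection onto $\mathbb Q$ does not increase distances to points of $M$, so they hold for $\hat M$.

**Choice of bandwidth.** There is a constant $B$ such that
$$a^{2k+p}\le\Phi(ah)/\Phi(h)\le a^B\qquad\text{for }a\ge1,\ ah\le1.$$
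Let $x=n/n_*=\Phi(m^{-1/2})$, and define $h_1,h_2,h_3$ by
$$h_1=(\log n/n)^{1/p},\qquad\Phi(h_2)=1,\qquad h_3=[m\log(e+x)]^{-1/2}.\tag{5.6}$$
Then $h_2^k\asymp\rho_{nm}$. Take $h=A\max\{h_1,h_2,h_3,1/m\}$, with $A\ge C_0$ a large constant, so that $h^k\asymp r_{n,m}$. If $h>1/C_0$, the theorem is trivial because $\mathbb Q$ is bounded. Otherwise we check (5.5).

If $\sigma\le1$, it follows from $\Phi(h)\ge A^{2k+p}$, $nh^p\ge A^p\log n$ and $\log(e/h)\le C\log n$.

If $\sigma>1$, then $h\ge Ah_3$ gives $x\ge e^{A^2\sigma^2}-e$. Hence $\Phi(h)\ge x\sigma^{-B}\ge e^{C_0\sigma^2}$, and
$$nh^p=\Phi(h)V(h)\,\sigma^2h^{2-2k}\ge e^{C_0\sigma^2}h^{-2}\ge C_0e^{C_0\sigma^2}\log(e/h).\qquad∎$$

### 5.2 Proof of Theorem 2.1

The upper bound follows from Theorem 2.2, since $\mathbb Q$ is bounded. For the lower bound, we keep the notation (5.6).

**The test models.** Let $\Theta=(\mathbb R/2\pi\mathbb Z)^p$, with uniform probability measure $d\theta$, and let
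$$f_\theta=1+\sum_{l=1}^p(\mathsf u_l\cos\theta_l+\mathsf v_l\sin\theta_l).$$
Here the $\mathsf u_l,\mathsf v_l$ are fixed, linearly independent, smooth functions with integral zero, bounded by $1/(8p)$. We consider models $\{f_\theta+W(\theta)\}$ in which $\theta$ has a density between $1/2$ and $3/2$, and
$$\int W(\theta)=0,\qquad\|W(\theta)\|_\infty\le\tfrac14,\qquad\|W(\theta)\|_{(s)}\le1,\qquad\|W\|_{C^k(\Theta,\mathcal H)}\le c.\tag{5.7}$$
For small $c$, these parameterizations are uniformly bi-Lipschitz and bounded in $C^k$. This gives (A2) and, by the inverse function theorem, (A1), once $L$ is large. Below, $c_0$ is a small constant, chosen in particular so that (5.7) holds.

We will shift $\theta_1$ into the complex plane. For $|\eta|\le1$, let $\theta^\eta=(\theta_1+\mathrm i\eta,\theta_2,\dots,\theta_p)$. Since $\int f_{\theta^\eta}=1$ and $|f_{\theta^\eta}-f_\theta|\le C|\eta|$,
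$$\Big(\int|f_{\theta^\eta}|\Big)^2\le\int\frac{|f_{\theta^\eta}|^2}{f_\theta}=1+\int\frac{|f_{\theta^\eta}-f_\theta|^2}{f_\theta}\le1+C\eta^2.\tag{5.8}$$

**Step 1: the resolution limit.** We prove that
$$\mathcal R_{n,m}\ge c\,[m\min\{m,\log n\}]^{-k/2}.\tag{5.9}$$
Choose the pairs $(\mathsf u_l,\mathsf v_l)$ with disjoint supports for different $l$, and write $g_t=\mathsf u_1\cos t+\mathsf v_1\sin t$. For $a\in\{0,1\}$, define
$$w_a(\varphi)=\cos(\varphi+\tfrac a2\sin\varphi),\qquad\varrho_a(\varphi)=1+\tfrac a2\cos\varphi.$$
Let $\ell$ be a positive integer, $\varepsilon=c_0\ell^{-k}$, and $f_{\theta,w}=f_\theta+\varepsilon w\,g_{\theta_1}$. The model $M_a$ consists of the densities $f_{\theta,w_a(\ell\theta_1)}$, with $\theta$ drawn from the density $\varrho_a(\ell\theta_1)$.

Both models lie in a fixed finite-dimensional affine space. In its coordinates, $M_a$ is the product of $p-1$ circles and the polar graph with radius $1+\varepsilon w_a(\ell\theta_1)$. The two radius functions are 1-Lipschitz, and they differ by $\varepsilon\sin(1/2)$ at $\ell\theta_1=\pi/2$. Hence $d_{\rm H}(M_0,M_1)\ge c\varepsilon$.

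Expanding in a Fourier series in $\varphi$, the density of one sample of size $m$ is
$$P_a=\sum_{j\in\mathbb Z}\int F^a_j(\theta)\,e^{\mathrm ij\ell\theta_1}d\theta,\qquad F^a_j(\theta)=\frac1{2\pi}\int_0^{2\pi}\varrho_a(\varphi)\,f^{\otimes m}_{\theta,w_a(\varphi)}\,e^{-\mathrm ij\varphi}d\varphi.$$
The substitution $\varphi\mapsto\varphi+\frac12\sin\varphi$ shows that $F^0_0=F^1_0$. Each $F^a_j$ is a trigonometric polynomial of degree at most $m$ in $\theta_1$. So $P_0=P_1$ if $\ell>m$.

If $\ell\le m$, shift $\theta_1$ by $\mathrm i\eta\operatorname{sign}(j)$ in the $j$th term. The bound (5.8) also holds for $f_{\theta,w}$ with fixed $|w|\le1$. The $j$th term therefore has $L_1$ norm at most $\exp(-|j|\ell\eta+Cm\eta^2)$. Taking $\eta=c\ell/m$ gives
$$\|P_0-P_1\|_{L_1}\le4\sum_{j\ge1}e^{-cj\ell^2/m}.$$
Now take $\ell=\lceil A\min\{m,\sqrt{m\log n}\}\rceil$, with $A$ a large constant. In both cases $\|P_0-P_1\|_{L_1}\le1/n$. The laws of the full data are then within total variation distance $1/2$, and Le Cam's two-point bound [25] gives (5.9).

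Since $r_{n,m}\le C$, this proves the theorem for bounded $m$. From now on, $m$ exceeds a large constant.

In the remaining steps, take the $\mathsf u_l,\mathsf v_l$ to be multiples of $e_2,\dots,e_{2p+1}$, and take perturbations orthogonal to these. Two such models satisfy
$$d_{\rm H}(M,M')\ge c\sup_\theta\|W(\theta)-W'(\theta)\|.\tag{5.10}$$
Indeed, if $f_\theta+W(\theta)$ and $f_{\theta'}+W'(\theta')$ are at distance $\Delta$, orthogonality gives $|\theta-\theta'|\le C\Delta$ and $\|W(\theta)-W'(\theta')\|\le\Delta$. As $W'$ is Lipschitz, $\|W(\theta)-W'(\theta)\|\le C\Delta$.

**Step 2: the first term.** Divide $\Theta$ into $N=\lceil(2n/\log n)^{1/p}\rceil^p$ equal cubes, of side $b\asymp h_1$. On each cube, let $W$ be a rescaled smooth bump of height $c_0b^k$ in the direction $e_{2p+2}$, with an independent random sign. Draw $\theta$ uniformly.

The number of cubes that contain none of the $n$ latent parameters has mean $N(1-1/N)^n\to\infty$. Its variance is at most its mean. So, for large $n$, an empty cube exists with probability at least $1/2$. Given the parameters, the data and the other signs, the sign of the first empty cube is uniform. By (5.10), $\mathcal R_{n,m}\ge ch_1^k$. Small $n$ are covered because the risk is nonincreasing in $n$.

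**Step 3: a packing.** For small $b>0$ and an integer $\ell\ge0$, let
$$\chi(\theta)=\exp\Big(b^{-2}\sum_l(\cos\theta_l-1)\Big),\qquad w(\theta)=\chi(\theta)\cos(\ell\theta_1),\qquad\varepsilon=c_0(\ell+1/b)^{-k}.$$
Then $w(0)=1$, $\int\chi^2d\theta\le Cb^p$ and $\|\varepsilon w\|_{C^k}\le Cc_0$. We draw $\theta$ uniformly and use the perturbations $W_a(\theta)=\varepsilon\,w(\theta-\vartheta_a)\,g_a$, $a\in\mathcal A$, defined as follows.

* If $\gamma\ge d/2$, take $g_a=e_{2p+2}$. Take at least $c/b$ centers $\vartheta_a$ such that $\chi(\vartheta_a-\vartheta_{a'})\le1/2$ for $a\ne a'$.
* If $\gamma<d/2$, take $\vartheta_a=0$, $J=\lceil b^{-kd/(s+\gamma)}\rceil$ and $g_a=J^{\gamma/d-1/2}\sum_{J<j\le2J}a_je_j$, with signs $a_j$. Then $\|g_a\|\le1$ and $\|g_a\|_{(s)}\le Cb^{-k}$. By the Salem–Zygmund inequality [17, 22], at least half of the sign vectors satisfy $\|g_a\|_\infty\le CJ^{\gamma/d}\sqrt{\log J}\le Cb^{-k}$. A greedy selection among these gives $e^{cJ}$ vectors at mutual Hamming distance at least $J/4$.

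In both cases (5.7) holds, and the models are $c\varepsilon$-separated by (5.10). With $\mathsf G=\|g_a\|_{L_2}^2$, which equals $1$ or $J^{2\gamma/d}$, we have $\log|\mathcal A|\ge c\,\mathsf GV(b)$.

Let $P_a$ and $P$ be the densities of one sample under $W_a$ and under $W=0$. By Fano's inequality [25], for small $c_0$ we obtain $\mathcal R_{n,m}\ge c\varepsilon$ as soon as
$$n\,\mathrm{KL}(P_a,P)\le Cc_0^2\,\mathsf GV(b)\qquad\text{for all }a,\tag{5.11}$$
with $C$ independent of $c_0$.

**Step 4: the second term.** Take $b=h_2$, which is small because $m$ is large, and $\ell=0$. By convexity,
$$\mathrm{KL}(P_a,P)\le m\int\mathrm{KL}(f_\theta+W_a(\theta),f_\theta)\,d\theta\le Cm\,\varepsilon^2\mathsf G\,b^p.$$
Since $\Phi(b)=1$, this is (5.11). Thus $\mathcal R_{n,m}\ge ch_2^k$. Together with Steps 1 and 2, this proves the last assertion of the theorem.

**Step 5: the third term.** Let $\kappa=k-1$ if $\gamma\ge d/2$, and $\kappa=ks/(s+\gamma)-1$ otherwise. By hypothesis, $\kappa>0$.

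If $x\le1$, then $h_3\le m^{-1/2}\le h_2$, and Step 4 applies. If $x\ge m^\kappa$, then $\log n\le C\log(e+x)$, and (5.9) applies. So suppose that $1<x<m^\kappa$, and take
$$b=m^{-1/2},\qquad\ell=\big\lceil A\sqrt{m\log(e+x)}\big\rceil,$$
with $A$ a large constant. Then $\varepsilon\asymp h_3^k$ and $m\varepsilon^2\mathsf G\le Cc_0^2m^{-\kappa}$. Expand
$$(f_\theta+W_a(\theta))^{\otimes m}=f_\theta^{\otimes m}+\varepsilon\,w(\theta-\vartheta_a)F_\theta+R_\theta,\qquad F_\theta=\sum_{j=1}^mf_\theta^{\otimes(j-1)}\otimes g_a\otimes f_\theta^{\otimes(m-j)}.$$
For any complex-valued family $H_\theta$, the Cauchy–Schwarz inequality gives
$$\int\frac{|\int H_\theta\,d\theta|^2}{P}\le\int\Big(\int\frac{|H_\theta|^2}{f_\theta^{\otimes m}}\Big)d\theta.\tag{5.12}$$

For the remainder, put $\zeta=\int W_a(\theta)^2/f_\theta\le C\varepsilon^2\mathsf G\,\chi(\theta-\vartheta_a)^2$. The terms of the tensor expansion are orthogonal in $L_2(1/f_\theta^{\otimes m})$, so
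$$\int R_\theta^2/f_\theta^{\otimes m}=(1+\zeta)^m-1-m\zeta\le(m\zeta)^2.$$

For the linear term, write the cosine in $w$ as the real part of an exponential, and shift $\theta$ to $\theta^\eta$ in the integral over $\Theta$. The integrand is entire and periodic, so the integral is unchanged. The exponential gains a factor $e^{-\ell\eta}$, and $|\chi|$ grows by a factor of at most $e^{m\eta^2}$. Since $\int g_a=0$, we have $|\int g_af_{\theta^\eta}/f_\theta|^2\le C\mathsf G\eta^2$. Expanding the square and using (5.8),
$$\int|F_{\theta^\eta}|^2/f_\theta^{\otimes m}\le C\mathsf G\,(m+m^2\eta^2)\,e^{Cm\eta^2}.$$

Apply (5.12) to both terms, with $\eta=c\ell/m\le1$. This yields
$$\mathrm{KL}(P_a,P)\le\int\frac{(P_a-P)^2}{P}\le Cm\,\varepsilon^2\mathsf G\,b^p\big(e^{-c\ell^2/m}+m^{-\kappa}\big).$$
For large $A$ the last factor is at most $2/x$. Also, $nm\,\varepsilon^2b^p\le c_0^2\,x\,V(b)$. So (5.11) holds, and $\mathcal R_{n,m}\ge ch_3^k$. ∎

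### 5.3 Proof of Theorem 2.3

We first check that each map $\iota\circ\Psi_q$ has a $C$-Lipschitz derivative. In the Hilbert case this is part of (A1). In the Fisher case, (A3) makes $\Psi_q$ Lipschitz into $L_4$, and Fatou's lemma gives $\|D\Psi_q(v)w\|_{L_4}\le C\|w\|$. A pointwise Taylor expansion shows that the derivative of $2\sqrt{\Psi_q}$ is $D\Psi_q/\sqrt{\Psi_q}$. This is Lipschitz into $L_2$ by Hölder's inequality.

On $\mathbb Q$, the metric $\delta$ is equivalent to the ambient one. Identify each density with its image under $\iota$. Then (5.2) holds on $\iota(M)$, with its own tangent spaces and a constant $C$. Moreover,
$$\delta_M\le\delta+C\delta^3\qquad\text{for pairs in }M\text{ with }\delta\le c.\tag{5.13}$$
To see this, join the pair by the curve $\Gamma(t)=\iota(\Psi_q(tv))$, $0\le t\le1$. Its derivative is $C\delta^2$-Lipschitz, so its squared length is at most
$$\int_0^1\|\Gamma'\|^2=\delta^2+\int_0^1\Big\|\Gamma'-\int_0^1\Gamma'\Big\|^2\le\delta^2+C\delta^4.$$
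Finally, $\delta_M\le C$ everywhere, because $M$ is connected and $\mathbb Q$ is covered by a bounded number of small balls.

The next lemma adapts arguments from [1, 3, 12].

**Lemma 5.4.** *Suppose that $S$ is convex and that both errors in (2.3), measured with $\delta$, are at most $\varepsilon$, where $4\varepsilon\le\tau\le c$. If $f,f'\in\hat M$ and $q,q'\in S$ satisfy $\Delta:=\delta(f,q)+\delta(f',q')\le\tau/2$, then*
$$|\hat d_\tau(f,f')-\delta_M(q,q')|\le C\,(\tau^2+\varepsilon^2/\tau^2+\Delta).$$

*Proof.* Note that $\varepsilon\le\tau^2+\varepsilon^2/\tau^2$.

*Lower bound.* For $g,g'\in\hat M$, let $x,x'$ be nearest points of $M$. The vectors $g-x$ and $g'-x'$ are normal to $M$. By (5.2),
$$\langle g-g',x-x'\rangle\ge(1-C\varepsilon)\|x-x'\|^2.$$
With (5.13), this gives $\delta_M(x,x')\le(1+C\varepsilon+C\tau^2)\,\delta(g,g')$ for every edge $(g,g')$. Sum along any path from $f$ to $f'$. The nearest points of its two ends are within $C\Delta$ of $q$ and $q'$ for $\delta_M$, and the lower bound follows.

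*Upper bound.* Join $f$ and $f'$ to points of $\hat M$ within $\varepsilon$ of $q$ and $q'$, at a total cost of at most $\Delta+2\varepsilon$. If $\delta_M(q,q')\le\tau/4$, one more edge completes the proof.

Otherwise, cut a shortest path in $S$ into at most $C/\tau$ arcs of equal length $a\in[\tau/4,\tau/2]$, with endpoints $x_j$. By (5.13), $\|x_{j+1}-x_{j-1}\|\ge2a-Ca^3$. The parallelogram law then gives $\|x_{j+1}-2x_j+x_{j-1}\|\le Ca^2$. Choose $x_j+\zeta_j\in\hat M$ with $\|\zeta_j\|\le\varepsilon$. These points form a path in the graph. Since $\|v\|\le(\|v\|^2+a^2)/(2a)$, its length is at most
$$\sum_j\Big(a+\frac{\langle x_{j+1}-x_j,\ \zeta_{j+1}-\zeta_j\rangle}{a}+\frac{2\varepsilon^2}{a}\Big).$$
The first terms add up to $\delta_M(q,q')$. By summation by parts, the middle terms add up to at most $C\varepsilon$. The last terms add up to at most $C\varepsilon^2/\tau^2$. ∎

In parts (a) and (b) we may assume that $\tau$ is small, as the claims are otherwise trivial. We work on the event (2.3), with $\varepsilon=Cr_{n,m}$.

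**Part (a).** By Lemma 5.4, the correspondence $\{(f,q)\in\hat M\times M:\delta(f,q)\le\varepsilon\}$ has distortion at most $Cr_{n,m}$.

**Part (b).** Let $\Delta_i=|m^{-1}\sum_j\phi(X_{ij})-y(q_i)|$, so that $\mathbb E\Delta_i^2\le C/m$. The definition of $\hat q_i$ gives $|y(\hat q_i)-y(q_i)|\le2\Delta_i+C\varepsilon$. Since $\hat q_i$ is within $\varepsilon$ of $M$, Lemma 5.1 yields $\delta(\hat q_i,q_i)\le C(\Delta_i+\varepsilon)$. By Chebyshev's inequality, this bound exceeds $\tau/4$ with probability at most $C/(m\tau^2)\le Cm^{-1/2}$. Outside these events for $i$ and $j$, apply Lemma 5.4 and take expectations.

**Part (c).** Use the two models of Step 1 in Section 5.2. They satisfy (A3) for large $L$, because they lie in a fixed finite-dimensional space of smooth functions. Since the supports of the pairs $(\mathsf u_l,\mathsf v_l)$ are disjoint, the Fisher metric makes each model a Riemannian product of $p$ circles. Its squared diameter is a quarter of the sum of their squared lengths.

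Only the first length depends on $a$. It equals
$$\mathsf L_a=\int_0^{2\pi}F\big(t,\ \varepsilon w_a(\ell t),\ \varepsilon\ell w_a'(\ell t)\big)\,dt,\qquad F(t,y,z)^2=\int_{\mathbb T^d}\frac{\big((1+y)\,\partial_tg_t+z\,g_t\big)^2}{1+(1+y)g_t}.$$
The function $F$ is smooth and positive near $y=z=0$. Put $H(t)=(\partial_yF-\partial_t\partial_zF)(t,0,0)$. Taylor's formula and integration by parts give
$$\mathsf L_1-\mathsf L_0=\varepsilon\int_0^{2\pi}H(t)\,(w_1-w_0)(\ell t)\,dt+O(\varepsilon^2\ell^2)=\varepsilon\Big(\bar w\int_0^{2\pi}H+O(\ell^{-1}+c_0)\Big),$$
where $\bar w$ is the mean of $w_1-w_0$, and we used $k\ge2$. We have
$$\bar w=-\frac1{2\pi}\int_0^{2\pi}\sin\varphi\,\sin(\tfrac12\sin\varphi)\,d\varphi<0.$$
Also $\int H=\int\partial_yF(t,0,0)\,dt>0$, because the derivative of $(1+y)^2/(1+(1+y)g_t)$ at $y=0$ is $(2+g_t)/(1+g_t)^2>0$.

Recall that $\ell\ge A\sqrt{\log2}$. For $A$ large and $c_0$ small, the two lengths, and hence the two diameters, differ by at least $c\varepsilon$. The Gromov–Hausdorff distance is at least half the difference of the diameters. The two data laws are within total variation distance $1/2$, so Le Cam's bound completes the proof. ∎
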